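\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{Kashin Decomposition with the Sign-Randomized DCT:\\ Optimal Bounds for Every Spectral Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decompositions $x\approx u+Pv$ of a unit vector $x\in\R^N$, where $P$ is the sign-randomized Discrete Cosine Transform (DCT). Cherniuk, Rudikov, Kashin and Oseledets bound the entries of both factors by $O((\log N)^2(\log\log N)^{12}/\sqrt N)$. We prove the bound $O(\sqrt{(2+H(x))/N})$, where $H(x)\in[0,\log N]$ is the entropy of the squared DCT coefficients of $x$ relative to the uniform distribution. With high probability it holds for all $x$ at once. In particular, every vector whose DCT coefficients have bounded kurtosis has factors of size $O(1/\sqrt N)$, with no logarithmic loss. More precisely, for every list of coefficient magnitudes we determine the worst-case size of the factors up to an absolute constant. An alternating clipping algorithm attains the bound and halves the residual every $O(\log N)$ iterations.
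\end{abstract}

\section{Introduction}

Scalar quantizers work best on vectors without large entries. Kashin decomposition produces such vectors by writing a unit vector $x\in\R^N$ as $u+Pv$, with $P$ orthogonal. For a Haar-random $P$, both factors can be taken with entries $O(1/\sqrt N)$~\cite{kashin}, which is the smallest possible order. Merkulov et al.~\cite{merkulov} applied this to the weights of language models.

A dense $P$ is expensive to store and apply. Following~\cite{kor}, Cherniuk, Rudikov, Kashin and Oseledets~\cite{crko} use instead the operator that multiplies DCT coefficients by random signs. Their main theorem loses a factor $(\log N)^2(\log\log N)^{12}$, both in the size of the entries and in the number of iterations. A better analysis can remove only part of this loss, since any bound on the entries in terms of $\|x\|_2$ alone must lose $\sqrt{\log N}$. We show that the unavoidable loss comes only from inputs with a concentrated DCT spectrum, and we determine how it depends on the concentration.

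\paragraph{Contributions.}
We keep the operator of~\cite{crko}, and a single draw of the signs still serves all inputs.
\begin{itemize}
\item \textbf{A bound that adapts to the spectrum (Theorem~\ref{thm:main}).} The loss in the size of the entries is at most $C\sqrt{2+H(x)}$. It is a constant for every vector with a spread spectrum, even one chosen after the signs are known.
\item \textbf{Faster alternating updates (Proposition~\ref{prop:alg}).} Alternating clipping reaches this bound with squared-residual contraction $1-c/\log N$ per iteration. We also sharpen the analysis of the unchanged greedy algorithm of~\cite{crko}, for any orthonormal basis.
\item \textbf{A matching lower bound (Theorem~\ref{thm:lower}).} The refined form of our estimate is optimal, up to a constant, for every list of coefficient magnitudes.
\end{itemize}

\section{Related Work}

By duality, a Kashin decomposition amounts to an inequality for the $L_1$ norm on the two eigenspaces of $P$. After work of Bourgain and Talagrand (see~\cite{talagrand}), Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann~\cite{gmpt} split any uniformly bounded orthonormal system into two parts on whose spans the $L_1$ and $L_2$ norms agree up to $C\sqrt{\log N}(\log\log N)^{5/2}$. Burstein, Iosevich and Krause~\cite{bik} recently reduced this to $C\sqrt{\log N\log\log N}$. Theirs is the closest earlier result. These estimates give the same bound for all unit inputs. The appendix of~\cite{gmpt} presents Bourgain's $\sqrt{\log N}$ obstruction for the Walsh system, which is built on subgroups. Our lower bound uses intervals in the same role.

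Lyubarskii and Vershynin~\cite{lv} compute Kashin representations by repeated truncation. Our analysis of clipping is the usual argument for linear convergence of conditional gradient methods at an interior point~\cite{bt}.

The probabilistic proof borrows several tools. Correcting a predictor from coarse to fine scales, and charging all corrections to one potential, is the method of~\cite{bik}; we use the $p$-norm potential of~\cite{gls}. Describing a set of integers by its short relations and a few free values follows Green~\cite{green}. Lemma~\ref{lem:iso} is a version of the radial isotropic position of Barthe and Forster~\cite{barthe,forster}. Dvir, Saraf and Wigderson~\cite{dsw} used that position to find correlated pairs in dependent quadruples; see also~\cite{msz} for isotropic position and additive energy. The random rounding is Maurey's empirical method~\cite{pisier}.

\section{Problem Setting}

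Let $N\ge2$ and $J=\{0,\dots,N-1\}$. Logarithms are natural, and $c,C$ denote positive absolute constants. For $n\in J$ put
\[
\omega_n=\frac{\pi(2n+1)}{2N},\qquad \varphi_0(n)=1,\qquad \varphi_j(n)=\sqrt2\cos(j\omega_n)\quad(1\le j<N).
\]
The orthonormal DCT-II matrix $F$ has rows $\varphi_j/\sqrt N$. For independent uniform signs $(\varepsilon_j)_{j\in J}$ let
\[
P=F^\top\operatorname{diag}(\varepsilon)F .
\]
This matrix is symmetric and orthogonal, and it can be applied in $O(N\log N)$ operations. Our factor $v$ is written $\hat v$ in~\cite{crko}.

The greedy algorithm of~\cite{crko} starts from $u=v=0$ and tracks the residual $\rho=x-u-Pv$. One \emph{block} twice adds $N^{-1}\|\rho\|_1\sign(\rho)$ to $u$, and then twice adds $N^{-1}\|P\rho\|_1\sign(P\rho)$ to $v$. The residual is recomputed after each step, and $\sign(0)=1$. The analysis rests on the inequality
\begin{equation}\label{eq:U}
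\max(\|y\|_1,\|Py\|_1)\ge\sqrt{\alpha N}\,\|y\|_2\qquad\text{for all }y\in\R^N,
\end{equation}
which is used there with $1/\alpha\asymp\log N(\log\log N)^6$.

\begin{theorem}[{\cite[Theorem 2]{crko}}]\label{thm:old}
If \eqref{eq:U} holds and $\|x\|_2\le1$, then after $k$ greedy blocks
\[
\|x-u_k-Pv_k\|_2\le(1-\alpha^2/36)^{k/2},\qquad
\max(\|u_k\|_\infty,\|v_k\|_\infty)\le\frac{144}{\alpha^2\sqrt N}.
\]
\end{theorem}

\subsection{The spectral profile}

The \emph{profile} of $x$ is the list $a_1\ge\dots\ge a_N$ of the moduli of the entries of $Fx$. With $m=\lceil\log N\rceil$, define
\begin{equation}\label{eq:S}
S(x)=\sum_{j\le m}a_j+\max_{m\le s\le N}\Big(\log\frac{eN}{s}\sum_{m<j\le s}a_j^2\Big)^{1/2}.
\end{equation}
For $x\ne0$, set $p_j=a_j^2/\|x\|_2^2$ and $H(x)=\sum_jp_j\log(Np_j)$. By Jensen's inequality,
\[
0\le H(x)\le\log\Big(N\sum_jp_j^2\Big)\le\log N .
\]
The quantity $N\sum_jp_j^2$ is the (uncentered) kurtosis of the DCT coefficients. We have
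\begin{equation}\label{eq:SH}
\|x\|_2\le S(x)\le3\sqrt{2+H(x)}\,\|x\|_2 .
\end{equation}
For the lower bound take $s=N$. For the upper bound, the log-sum inequality gives $H(x)\ge\log(N/s)\sum_{j\le s}p_j-\log2$, so $\log(eN/s)\sum_{j\le s}p_j\le2+H(x)$ for every $s$. This controls the second term of \eqref{eq:S}. It also controls the first, by Cauchy--Schwarz and $m\le2\log(eN/m)$.

\section{The Clipping Algorithm with Alternating Updates}

\subsection{Background}

Let $\Lambda_\pm=\{j:\varepsilon_j=\pm1\}$ and $E_\pm=\operatorname{span}\{\varphi_j:j\in\Lambda_\pm\}$. The orthogonal projections onto these spaces are $\Pi_\pm=(\mathrm{Id}\pm P)/2$. The smallest possible size of the factors is
\[
\nu(x)=\min\{\max(\|u\|_\infty,\|v\|_\infty):x=u+Pv\}.
\]
It satisfies
\begin{equation}\label{eq:dual}
\nu(x)\le\max\{x\cdot y:\ y\in E_+\cup E_-,\ \|y\|_1\le1\}.
\end{equation}
Indeed, the Hahn--Banach theorem gives $g_\pm$ with $\Pi_\pm g_\pm=\Pi_\pm x$ and with $\|g_\pm\|_\infty$ at most the right-hand side. Then $x=\frac12(g_++g_-)+\frac12P(g_+-g_-)$.

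\subsection{Proposed Algorithm}

Let $\clip_\lambda$ be the Euclidean projection onto the cube $[-\lambda,\lambda]^N$; it truncates each coordinate. Algorithm~\ref{alg} minimizes the residual over this cube in one factor at a time. Each iteration applies $P$ twice.

\begin{algorithm}[h]
\caption{Clipping with Alternating Updates}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x\in\R^N$, level $\lambda>0$, number of iterations $k$
\STATE $v_0\gets0$, \quad $u_0\gets\clip_\lambda(x)$
\FOR{$t=0,\dots,k-1$}
\STATE $v_{t+1}\gets\clip_\lambda(P(x-u_t))$
\STATE $u_{t+1}\gets\clip_\lambda(x-Pv_{t+1})$
\ENDFOR
\STATE \textbf{Return:} $u_k,v_k$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The first proposition is deterministic. The second is the main estimate of the paper.

\begin{proposition}\label{prop:alg}
Let $P$ be any symmetric orthogonal matrix satisfying \eqref{eq:U}.
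\begin{enumerate}
\item[(a)] After $k$ blocks, the greedy algorithm of~\cite{crko} satisfies
\[
\|x-u_k-Pv_k\|_2\le(1-\alpha/2)^{k/2}\|x\|_2,\qquad
\max(\|u_k\|_\infty,\|v_k\|_\infty)\le\frac{4\|x\|_2}{\sqrt{\alpha N}}.
\]
\item[(b)] If $\lambda\ge2\nu(x)$, Algorithm~\ref{alg} satisfies $\|x-u_k-Pv_k\|_2\le(1-\alpha/16)^{k/2}\|x\|_2$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:level}
There is an absolute constant $C_0$ such that, with probability at least $1-N^{-10}$, the sign-randomized DCT satisfies $\nu(x)\le C_0S(x)/\sqrt N$ for all $x\in\R^N$.
\end{proposition}

\begin{theorem}\label{thm:main}
With probability at least $1-N^{-10}$, the following holds for all nonzero $x\in\R^N$ and all $k\ge0$. Algorithm~\ref{alg} with $\lambda=2C_0S(x)/\sqrt N$ satisfies
\begin{align}
\|x-u_k-Pv_k\|_2&\le\Big(1-\frac{c}{\log N}\Big)^{k/2}\|x\|_2,\label{eq:rate}\\
\max(\|u_k\|_\infty,\|v_k\|_\infty)&\le\frac{2C_0S(x)}{\sqrt N}\le6C_0\sqrt{\frac{2+H(x)}N}\,\|x\|_2.\label{eq:level}
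\end{align}
On the same event, the greedy algorithm of~\cite{crko} satisfies \eqref{eq:rate}, and its factors have entries at most $C\sqrt{(\log N)/N}\,\|x\|_2$.
\end{theorem}

Computing $\lambda$ takes one DCT and one sort.

\paragraph{Proof sketch.}
By \eqref{eq:dual} we must control the profile of each $y\in E_\pm$ by $\|y\|_1$. For each dyadic $\ell$ we compare two errors: the error of keeping the $Ne^{-\ell}$ largest DCT coefficients of $y$, and that of keeping its $cN/\ell$ largest entries. Suppose the second is much smaller, so that $y$ is close to a sparse vector $g$. The leading coefficients of $y$ may carry almost all of its norm, but there are few of them. A short description of them lets us subtract from $g$ another sparse vector, taken from a small fixed family, and leave a difference comparable to the first error. We show that the level sets of the coefficients of this difference can be approximated by sets with short descriptions. Such sets contain many indices of both signs, which is incompatible with $y\in E_\pm$. Summing over $\ell$ gives \eqref{eq:S}. The complete argument is in Appendices~\ref{app:alg}--\ref{app:main}.

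\section{Optimality}

No bound in terms of the profile can improve on $S(x)$ by more than a constant.

\begin{theorem}\label{thm:lower}
For all sufficiently large $N$, with probability at least $1-N^{-10}$, every $x\in\R^N$ satisfies
\[
\max\{\nu(x'):x'\text{ has the same profile as }x\}\ge c\,S(x)/\sqrt N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For example, a unit vector whose profile has $s\ge2m$ equal nonzero entries has $H(x)=\log(N/s)$ and $S(x)\ge\sqrt{(1+H(x))/2}$. So the entropy form of \eqref{eq:level} is sharp throughout this range, and $s=2m$ shows that $\sqrt{\log N}$ is necessary for the worst input. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\caption{Guarantees for unit inputs, up to constants. The third row follows from~\cite{bik} and \eqref{eq:dual} for a suitable choice of signs.}\label{tab}
\begin{tabular}{lll}
\toprule
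 & $\sqrt N\max(\|u\|_\infty,\|v\|_\infty)$ & Iterations per halving\\
\midrule
Kashin et al.~\cite{kor} & $\log N(\log\log N)^6$ & $\log N(\log\log N)^6$\\
Cherniuk et al.~\cite{crko} & $(\log N)^2(\log\log N)^{12}$ & $(\log N)^2(\log\log N)^{12}$\\
Burstein et al.~\cite{bik} & $\sqrt{\log N\log\log N}$ & --\\
\midrule
Theorem~\ref{thm:main}, any input & $S(x)\le3\sqrt{2+H(x)}$ & $\log N$\\
Theorem~\ref{thm:main}, bounded kurtosis & $1$ & $\log N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

On all vectors with a spread spectrum, one sign-randomized DCT gives factors of the same order as a dense random rotation. For the remaining vectors, the functional $S$ gives the worst-case loss for each profile.

\paragraph{Limitations.}
The constants in the proof are large, and we report no experiments. The adaptive bound \eqref{eq:level} is proved for Algorithm~\ref{alg}; for the greedy algorithm we prove only the worst-case bound. We make no claim about the four-peak distributions observed in~\cite{crko}, or about the optimality of the rate \eqref{eq:rate}.

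\paragraph{Future work.}
It would be useful to know whether the greedy algorithm also adapts to the profile, and whether spread inputs allow a convergence rate independent of $N$.

\appendix

\section{Proof of Proposition~\ref{prop:alg}}\label{app:alg}

\textbf{Part (a).} Let $\rho_0,\dots,\rho_4$ be the residuals in one block, and put $d_i=\|\rho_{i-1}-\rho_i\|_2$. Step $i$ is an orthogonal projection, so it lowers the squared norm by $d_i^2$. It changes one factor by $d_i/\sqrt N$ in the sup norm. We have $\|\rho_1\|_1=\sqrt Nd_2$ and
\[
\|P\rho_1\|_1\le\|P\rho_2\|_1+\sqrt Nd_2=\sqrt N(d_3+d_2).
\]
Applying \eqref{eq:U} to $\rho_1$ gives $d_2+d_3\ge\sqrt\alpha\|\rho_1\|_2$. Hence
\[
\|\rho_4\|_2^2\le\|\rho_1\|_2^2-d_2^2-d_3^2\le(1-\alpha/2)\|\rho_0\|_2^2 .
\]
Now let $T^2=\sum_id_i^2=\|\rho_0\|_2^2-\|\rho_4\|_2^2$. Then $\frac\alpha2\|\rho_0\|_2^2\le T^2\le2\|\rho_0\|_2(\|\rho_0\|_2-\|\rho_4\|_2)$, and therefore
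\[
\max(d_1+d_2,\,d_3+d_4)\le\sqrt2\,T\le4\alpha^{-1/2}(\|\rho_0\|_2-\|\rho_4\|_2).
\]
The right-hand side telescopes over the blocks.

\medskip\noindent
\textbf{Part (b).} Write $x=u^*+Pv^*$ with both factors bounded by $\lambda/2$. Let $r=x-u_t-Pv_t$. No update increases the residual, so we may assume $r\ne0$. The vectors $u'=u^*+\frac\lambda2\sign(r)$ and $v'=v^*+\frac\lambda2\sign(Pr)$ lie in the cube. Since $u_t$ is the projection of $x-Pv_t$ onto the cube, $r\cdot(u'-u_t)\le0$. So $d=P(v'-v_t)$ satisfies
\[
r\cdot d\ge r\cdot(u'-u_t+d)=\|r\|_2^2+\tfrac\lambda2(\|r\|_1+\|Pr\|_1)\ge\|r\|_2^2+\tfrac\lambda2\sqrt{\alpha N}\|r\|_2 .
\]
In particular $\|d\|_2\ge\|r\|_2$, and $s=r\cdot d/\|d\|_2^2$ lies in $[0,1]$. Thus $v_t+s(v'-v_t)$ is a competitor in the next minimization. As $\|d\|_2\le2\lambda\sqrt N$, the next squared residual is at most
\[
\|r\|_2^2-(r\cdot d)^2/\|d\|_2^2\le(1-\alpha/16)\|r\|_2^2 .
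\]
Finally, the initial residual has norm at most $\|x\|_2$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:iso}
Let $z_j$ be finitely many nonzero vectors in $\R^r$, with weights $w_j>0$, and let $\tau>0$. Suppose that $\sum_{z_j\in U}w_j\le\tau\dim U$ for every subspace $U$. Then there is an inner product in which $\sum_jw_j\cos^2\angle(z_j,y)\le2\tau$ for all $y\ne0$.
\end{lemma}

\begin{proof}
On positive definite matrices consider
\[
\Psi(T)=\sum_jw_j\log(z_j^\top Tz_j)-2\tau\log\det T+\operatorname{tr}T .
\]
Take a minimizing sequence, with eigenvalues $q_1\le\dots\le q_r$, whose orthonormal eigenbases converge to $e_1,\dots,e_r$. Let $i(j)$ be the last index $i$ with $z_j\cdot e_i\neq0$. Along the sequence, $\log(z_j^\top Tz_j)\ge\log q_{i(j)}-O(1)$. By hypothesis $\sum_{i(j)\le i}w_j\le\tau i$. The numbers $\log^-q_i=\max(0,-\log q_i)$ are nonincreasing in $i$, so summation by parts gives
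\[
\Psi(T)\ge\sum_i\big(\tau\log^-q_i-2\tau\log^+q_i+q_i\big)-O(1).
\]
The eigenvalues therefore stay in a compact subset of $(0,\infty)$, and a minimizer $T$ exists. At it,
\[
\sum_jw_j\frac{z_jz_j^\top}{z_j^\top Tz_j}=2\tau T^{-1}-\mathrm{Id}.
\]
Evaluating both quadratic forms at $Ty$ proves the claim for the inner product $y^\top Tz$.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $a\neq0$, and let $X$ be a finite sum of independent centered random variables, each bounded in modulus by $b$. Then $\Pr(|a+X|\le t)\le C((t+b)/|a|)^{2/3}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Call the probability $p$. We may assume $t\le|a|/2$ and $\sigma^2=\operatorname{Var}X>0$. Chebyshev's inequality gives $p\le4\sigma^2/a^2$. By the Berry--Esseen theorem, the distribution function of $X/\sigma$ is uniformly within $Cb/\sigma$ of the standard normal one, so $p\le C(t+b)/\sigma$. Multiply the first bound by the square of the second.
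\end{proof}

We will count sets by describing them with binary strings. The decoder is a fixed map, which does not depend on the signs or on the function being described. It need not be efficient. Strings are made of self-delimiting blocks.

Given $n$ and $p\in(0,1]$, a vector $z\in\Z^n$ can be described by a block of at most
\begin{equation}\label{eq:code}
C\big(1+\|z\|_1\log(e/p)+np\big)\quad\text{bits.}
\end{equation}
To do so, write $q=\|z\|_1$ in unary, followed by the position of $z$ among the vectors of that norm. Their number is at most $\binom{2n+q}{q}\le p^{-q}(1+p)^{2n+q}\le(e/p)^qe^{2np}$.

\section{Short Descriptions of the Spectrum}\label{app:desc}

From now on we view vectors as functions on $J$ with the uniform probability measure. We write $\int f=N^{-1}\sum_nf(n)$, $\langle f,g\rangle=\int fg$, $\|f\|_{L_p}=(\int|f|^p)^{1/p}$ and $\hat f(j)=\langle f,\varphi_j\rangle$.

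Fix $\gamma=10^{-6}$ and $\theta=(\gamma/12)^2$. We will choose a small absolute constant $\kappa\le\theta/4$, and then a large absolute constant $C_1$. In this appendix $C$ depends on neither. For $\ell\ge1$ put
\[
L=C_1\ell,\qquad D=\ell+4\log L,\qquad \eta_0=\max(L,Ne^{-\ell})^{-1/2},\qquad\eta_i=2^{-i}\eta_0,\qquad\tau_i=\kappa L\eta_i .
\]
Taking $C_1$ large makes $D/L$ and $(\log L)/\sqrt L$ as small as we wish, uniformly in $\ell$. Let $I\ge0$ be the least integer with $N\eta_I^2\le1/L$. Since $N\eta_0^2\le e^\ell$, we have $I\le D$. Scales $i$ range over $0,\dots,I$.

Call $f$ \emph{admissible} if $\|f\|_{L_2}\le1$ and $\|f\|_{L_1}\le L^{-1/2}$. By H\"older's inequality, then $\|f\|_{L_{4/3}}\le L^{-1/4}$. For admissible $f$ define
\begin{gather*}
w_j=\min(|\hat f(j)|,2\eta_0),\qquad\tilde w_j=w_j\sign\hat f(j),\qquad\mu(A)=\sum_{j\in A}w_j^2,\\
\Delta_i=\{j:\eta_i<w_j\le2\eta_i\},\qquad\Gamma_i=\{j:w_j>\eta_i\},\qquad W_i=\sum_{j\in\Gamma_i}w_j .
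\end{gather*}
We have $\mu(J)\le1$. Summing geometric series gives
\begin{equation}\label{eq:geo}
\sum_i\eta_i^2\le\frac43\eta_0^2\le\frac4{3L},\qquad\sum_i\eta_iW_i\le2,\qquad\sum_i\eta_i^2|A\cap\Gamma_i|\le\frac43\mu(A).
\end{equation}

\begin{lemma}\label{lem:cont}
For every admissible $f$ there are sets $\cC_0,\dots,\cC_I\subset J$, where $\cC_i$ is decoded from $i$ and a block of $\beta_i$ bits, such that $X=\bigcup_i(\Delta_i\setminus\cC_i)$ satisfies
\[
\mu(X)\le\gamma,\qquad\sum_i\eta_i^2|\cC_i|\le L^{12},\qquad\sum_i\eta_i^2\beta_i\le\gamma/4 .
\]
\end{lemma}

\begin{proof}
Call a scale \emph{coarse} if $\eta_i\ge L^{-2}$, and \emph{fine} otherwise. At every scale $\log N\le\ell+2\log(1/\eta_i)$. The function $\eta^2(\ell+2\log(1/\eta))$ increases on $(0,1]$. Hence
\begin{equation}\label{eq:logN}
\log N\le D\ \text{ if a coarse scale exists},\qquad\eta_i^2\log N\le DL^{-4}\ \text{ at fine scales}.
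\end{equation}

\medskip\noindent\textbf{Case 1: coarse scales.}
Congruences are modulo $2N$. Call $(j_1,\dots,j_4)\in J^4$ \emph{resonant} if $\pm j_1\pm j_2\pm j_3\pm j_4\equiv0$ for some signs. Give it the weight $w_{j_1}\cdots w_{j_4}$, and let $\mathcal E(A)$ be the total weight of the resonant quadruples in $A^4$.

The sum $\sum_n\cos(k\omega_n)$ vanishes for integers $k\not\equiv0$. So $\int\varphi_{j_1}\cdots\varphi_{j_4}$ vanishes unless the quadruple is resonant, and its modulus is always at most $2$. With $h=\sum_{j\in A}\tilde w_j\varphi_j$ we get
\begin{equation}\label{eq:energy}
\mu(A)^4\le\langle f,h\rangle^4\le L^{-1}\|h\|_{L_4}^4\le2\mathcal E(A)/L .
\end{equation}
Fix two entries of a resonant quadruple and one of the eight sign patterns (up to a global sign). Each remaining entry then determines the other. By Cauchy--Schwarz, for fixed $j_1,j_2$,
\begin{equation}\label{eq:pair}
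\sum_{j_3,j_4\in A:\ (j_1,\dots,j_4)\text{ resonant}}w_{j_3}w_{j_4}\le8\mu(A).
\end{equation}

\emph{Generators.} Scan the indices in the coarse sets $\Delta_i$ in order of nonincreasing $w_j$. Add $j$ to a set $G$ unless it is congruent to a signed sum of three elements already in $G$, repetitions allowed. In a resonant quadruple from $G$, the element added last must occur at least twice. So \eqref{eq:pair} gives $\mathcal E(G)\le48\mu(G)^2$, and \eqref{eq:energy} gives $\mu(G)\le10/\sqrt L$.

\emph{Construction of $\cC_i$.} Fix a coarse scale. List $G\cap\Gamma_i$ as a vector $\mathbf k\in\Z^n$, where $n=n_i\le\eta_i^{-2}\le L^4$. For each $j\in\Gamma_i$ choose $z_j\in\Z^n$ with $\|z_j\|_1\le3$ and $z_j\cdot\mathbf k\equiv j$. Let $R\subset\R^n$ be the real span of all $z\in\Z^n$ with $\|z\|_1\le12$ and $z\cdot\mathbf k\equiv0$. Among the subspaces $V\supset R$, choose one that maximizes
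\[
\sum_{j\in\Gamma_i:\ z_j\in V}w_j-\tau_i\dim(V/R).
\]
It is spanned by $R$ and some of the $z_j$. Comparison with $V=R$ shows that $\dim(V/R)\le W_i/\tau_i$. Put
\[
\cC_i=\{j\in J:\ j\equiv z\cdot\mathbf k\text{ for some }z\in V\cap\Z^n\text{ with }\|z\|_1\le3\}.
\]
Then $|\cC_i|\le(2n+1)^3\le27L^{12}$. So the coarse scales contribute at most $36L^{11}$ to $\sum_i\eta_i^2|\cC_i|$.

\emph{Description length.} The decoder needs only $V$ and the restriction to $V$ of the real linear functional $z\mapsto z\cdot\mathbf k$. Record $n$, $\dim R$ and $\dim V$. Next record a basis of $R$ chosen among its defining vectors, together with their values. These values are multiples of $2N$ of modulus below $12N$, so each vector and value cost $C\log L$ bits. Complete this to a basis of $V$ using vectors $z_j$. By \eqref{eq:logN}, each of these costs $CD$ bits together with its value. Thus
\[
\beta_i\le C\big((1+n_i)\log L+DW_i/\tau_i\big).
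\]
By \eqref{eq:geo} and the bound on $\mu(G)$, the coarse scales contribute at most $C((\log L)/\sqrt L+D/(\kappa L))$ to $\sum_i\eta_i^2\beta_i$.

\emph{Missed mass.} By the maximality of $V$, the nonzero images $\bar z_j$ in $\R^n/V$ satisfy the hypothesis of Lemma~\ref{lem:iso} with $\tau=\tau_i$. Use the inner product it provides. Call $j,j'\in\Gamma_i$ \emph{correlated} if their images are nonzero and $|\cos\angle(\bar z_j,\bar z_{j'})|\ge1/3$. The sum of $w_jw_{j'}$ over ordered correlated pairs is at most $18\tau_iW_i$.

By the definition of $R$, a resonant quadruple in $\Gamma_i$ satisfies $\pm\bar z_{j_1}\pm\dots\pm\bar z_{j_4}=0$. Suppose these images are not all zero. Taking the inner product with the longest one shows that two of the four entries are correlated. By \eqref{eq:pair}, such quadruples have total weight at most $6\cdot18\cdot8\,\tau_iW_i$.

Let $X'$ be the coarse part of $X$. Given a resonant quadruple from $X'$, let $i$ be the largest scale of its entries. The quadruple lies in $\Gamma_i$ and has an entry outside $\cC_i$, whose image is nonzero. Therefore $\mathcal E(X')\le864\sum_i\tau_iW_i\le1728\kappa L$. By \eqref{eq:energy}, $\mu(X')\le\gamma/3$ if $\kappa$ is small.

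\medskip\noindent\textbf{Case 2: fine scales.}
Put $M=\sqrt{\theta L}\ge1$, $\chi(t)=1/(M^2+t^2)$ and $\psi(t)=\int_0^ts^3\chi(s)\,ds$. Then $\psi\ge0$, and $\psi(t)\ge t^2/8$ for $|t|\ge M$.

\emph{A test function.} Start from the zero function and pass through the fine scales in order. Set
\[
h_i=h_{i-1}+\sum_{j\in\Delta_i}\zeta_j\tilde w_j\varphi_j,
\]
where $\zeta\in[0,1]^{\Delta_i}$ minimizes $\int\psi(h_i)-\theta\sum_{j\in\Delta_i}\zeta_jw_j^2$. Each $h_i$ has $L_2$ norm at most $1$. Comparison with $\zeta=0$ at each scale gives $\int\psi(h_I)\le\theta$. Splitting according to whether $|h_I|\le M$, we find
\begin{equation}\label{eq:accept}
\mu\{j:\zeta_j=1\}\le\langle f,h_I\rangle\le M\|f\|_{L_1}+\sqrt{8\theta}\le4\sqrt\theta=\gamma/3 .
\end{equation}
For the other indices, the derivative of the objective in $\zeta_j$ is nonnegative. Hence
\begin{equation}\label{eq:kkt}
|\langle\psi'(h_i),\varphi_j\rangle|\ge\theta\eta_i\qquad(j\in\Delta_i,\ \zeta_j<1).
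\end{equation}

\emph{Construction of $\cC_i$.} Fix a fine scale and drop the subscript from $h_i,\eta_i,\tau_i$. Round each coefficient of $h$, independently and without bias, to one of the two adjacent multiples of $\tau$. Let $Y_1,\dots,Y_4$ be independent copies of the resulting function, and put $\xi_r=Y_r-h$. The coefficients of $Y_r/\tau$ form an integer vector with expected $\ell_1$ norm at most $W_i/\tau$. Also $|\hat\xi_r(j)|\le\tau\le1$ and $\E\hat\xi_r(j)^2\le\tau|\hat h(j)|$.

Put $\sigma_i^2=2\tau_iW_i$, so that $\sum_i\sigma_i^2\le4\kappa L\le M^2$. At each point of $J$,
\[
\E\xi_r^2\le\sigma_i^2,\qquad\E\xi_r^4\le3\sigma_i^4+2\tau^2\sigma_i^2\le5M^2\sigma_i^2 .
\]
Define
\[
Q=\chi(Y_1)Y_2Y_3,\qquad\cC_i=\{j:|\langle QY_4,\varphi_j\rangle|>\tau/M^2\}.
\]
Note that $\tau/M^2=\kappa\eta/\theta$.

\emph{Two estimates for $Q$.} First, at each point of $J$,
\begin{equation}\label{eq:Q}
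\E\big(Q-\chi(h)h^2\big)^2\le C\sigma_i^2/M^2,\qquad\text{and hence}\qquad\E Q^2\le C.
\end{equation}
To see this, write the difference as $\chi(Y_1)(Y_2Y_3-h^2)+(\chi(Y_1)-\chi(h))h^2$. For the first term use independence and the bounds
\[
\E(Y_2Y_3-h^2)^2\le2h^2\sigma_i^2+\sigma_i^4,\qquad\chi\le M^{-2},\qquad\chi(Y_1)|h|\le\frac1{2M}+\frac{|\xi_1|}{M^2}.
\]
The second term has modulus at most $\chi(Y_1)|h^2-Y_1^2|\le|\xi_1|/M+\xi_1^2/M^2$. The moment bounds for $\xi_1$ now give \eqref{eq:Q}.

Second, $Z=\max_{j,k}|\langle Q\varphi_k,\varphi_j\rangle|$ satisfies
\begin{equation}\label{eq:Z}
\E Z\le4/M^2 .
\end{equation}
Indeed, $T=\chi(Y_1)\varphi_k\varphi_j$ is bounded by $2/M^2$, and
\[
\langle Q\varphi_k,\varphi_j\rangle=\textstyle\int Th^2+\langle Th,\xi_2\rangle+\langle TY_2,\xi_3\rangle .
\]
By Hoeffding's lemma, for fixed $y$ the variable $\langle y,\xi_r\rangle$ is subgaussian with variance proxy $\tau^2\|y\|_{L_2}^2$. Condition on $Y_1$ in the second term and on $Y_1,Y_2$ in the third, and take the maximum over the $N^2$ pairs. This gives
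\[
\E Z\le2M^{-2}\big(1+C\tau\sqrt{\log N}\,(1+\E\|Y_2\|_{L_2})\big).
\]
Here $\E\|Y_2\|_{L_2}\le(1+\sigma_i^2)^{1/2}\le\sqrt L$, and $\tau\sqrt{\log N}\le\sqrt D/L$ by \eqref{eq:logN}. Since $D/L$ is small, \eqref{eq:Z} follows.

\emph{Missed mass.} Consider the indices in \eqref{eq:kkt}. By \eqref{eq:Q}, $\E\|Qh-\psi'(h)\|_{L_2}^2\le C\sigma_i^2/M^2$. By Parseval's identity and $w_j\le2\eta$, those indices with $|\langle Qh,\varphi_j\rangle|<\theta\eta/2$ have expected $\mu$-mass at most $C\sigma_i^2/(\theta^2M^2)$.

For the remaining ones, condition on $Y_1,Y_2,Y_3$ and write
\[
\langle QY_4,\varphi_j\rangle=\langle Qh,\varphi_j\rangle+\sum_k\hat\xi_4(k)\langle Q\varphi_k,\varphi_j\rangle .
\]
The summands are independent, centered and bounded by $\tau Z$. By Lemma~\ref{lem:anti}, Jensen's inequality and \eqref{eq:Z},
\[
\Pr\big(j\notin\cC_i,\ |\langle Qh,\varphi_j\rangle|\ge\theta\eta/2\big)\le C\,\E\Big(\frac{\tau M^{-2}+\tau Z}{\theta\eta}\Big)^{2/3}\le C(\kappa/\theta^2)^{2/3}.
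\]
Let $X''$ be the set of fine indices in $X$ with $\zeta_j<1$. Summing over the scales,
\[
\E\mu(X'')\le C\kappa/\theta^3+C(\kappa/\theta^2)^{2/3}\le\gamma/12
\]
if $\kappa$ is small. This fixes $\kappa$.

\emph{Size and description length.} By \eqref{eq:Q} and independence, $\E\|QY_4\|_{L_2}^2\le C(1+\sigma_i^2)$. Parseval's identity and $I\le D\le L$ give $\E\sum_{\rm fine}\eta_i^2|\cC_i|\le CL/\kappa^2$. Describe $\cC_i$ by the four integer vectors, using \eqref{eq:code} with $p=L^{-1}e^{-\ell}$. Since $N\eta_0^2\le e^\ell$, \eqref{eq:geo} gives $\E\sum_{\rm fine}\eta_i^2\beta_i\le CD/(\kappa L)$.

By Markov's inequality, some outcome of the rounding keeps these two sums and $\mu(X'')$ within four times their expectations. Fix it. Adding Case 1 and \eqref{eq:accept}, and taking $C_1$ large, proves the lemma.
\end{proof}

The random signs enter in the next lemma.

\begin{lemma}\label{lem:balance}
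Let $\cG$ be a fixed family of at most $2^{\gamma\eta_0^{-2}}$ functions. Suppose that $|\{j:|\hat g_0(j)|>\eta_i\}|\le2\eta_i^{-2}$ for every $g_0\in\cG$ and every $i$. With probability at least $1-\exp(-\gamma\eta_0^{-2})$, every $g=g_0+f$ with $g_0\in\cG$ and $f$ admissible satisfies, for both choices of sign,
\[
\sum_{j\in J}\min(\hat g(j)^2,\eta_0^2)\le86\sum_{j\in\Lambda_\pm}\hat g(j)^2+708\gamma .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cont} to $f$ and put $\cD_i=\cC_0\cup\dots\cup\cC_i\cup\{j:|\hat g_0(j)|>\eta_i\}$. Then
\[
\sum_i\eta_i^2|\cD_i|\le\tfrac43L^{12}+2(I+1)\le2L^{12}.
\]

\emph{Predicting the coefficients.} Let $\Phi(z)=\frac12\|z\|_{L_4}^2$. Its gradient for $\langle\cdot,\cdot\rangle$ is $\nabla\Phi(z)=z^3/\|z\|_{L_4}^2$, with $\nabla\Phi(0)=0$. At $z\ne0$, its second derivative in a direction $y$ is at most $3\int z^2y^2/\|z\|_{L_4}^2\le3\|y\|_{L_4}^2$. So $U(z)=\Phi(z)-\langle f,z\rangle$ satisfies
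\[
U(z+s\varphi_j)\le U(z)+s\langle\nabla\Phi(z)-f,\varphi_j\rangle+3s^2 .
\]
Also $U(0)=0$ and $U\ge-\frac12\|f\|_{L_{4/3}}^2\ge-1/(2\sqrt L)$.

Start at $z=0$ and process the scales in order. At scale $i$, while some $j\in\cD_i$ has $|\langle\nabla\Phi(z)-f,\varphi_j\rangle|>\eta_i/2$, add $\pm(\eta_i/12)\varphi_j$ to $z$, choosing the sign that makes the linear term negative. Each correction lowers $U$ by at least $\eta_i^2/48$. The numbers $q_i$ of corrections therefore satisfy $\sum_i\eta_i^2q_i\le24/\sqrt L$. At the end of scale $i$ put
\[
A_i=\{j\in\cD_i:|\langle g_0+\nabla\Phi(z),\varphi_j\rangle|>3\eta_i/2\}.
\]
If $|\hat g(j)|>2\eta_i$ and $j\notin\cD_i$, then $j\in X\cap\Gamma_i$. Consequently
\begin{equation}\label{eq:A}
\{|\hat g|>2\eta_i\}\setminus(X\cap\Gamma_i)\ \subset\ A_i\ \subset\ \{|\hat g|>\eta_i\}.
\end{equation}

\emph{Describing $A_i$.} The net correction at scale $t$ is given by an integer vector on $\cD_t$ of $\ell_1$ norm at most $q_t$. By \eqref{eq:code} with $p=L^{-13}$, it takes $\beta_t'$ bits, where $\sum_t\eta_t^2\beta_t'\le C(\log L)/\sqrt L\le\gamma/8$. The set $A_i$ is decoded from the index of $g_0$, followed by the two blocks for each scale $t\le i$. The number of blocks determines $i$. The total length $B_i$ satisfies
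\[
\sum_i\eta_i^2B_i\le\frac43\Big(\gamma+\frac1L+\sum_t\eta_t^2(\beta_t+\beta_t')\Big)\le2\gamma .
\]

\emph{Union bound.} By Hoeffding's inequality, a fixed set $A$ has fewer than $|A|/4$ elements in one of $\Lambda_\pm$ with probability at most $2e^{-|A|/8}$. At most $2^B$ sets are described by $B$ bits, and $2\sum_{B\ge1}2^Be^{-2B}<1$. So, with the stated probability, every set described by $B$ bits satisfies
\[
|A|\le4|A\cap\Lambda_\pm|+16B+8\gamma\eta_0^{-2}.
\]
On this event, \eqref{eq:A} and \eqref{eq:geo} give
\[
\sum_i\eta_i^2\,|\{|\hat g|>2\eta_i\}|\le\frac{16}3\sum_{j\in\Lambda_\pm}\hat g(j)^2+32\gamma+\frac{32}3\gamma+\frac43\gamma .
\]
To finish, use $\min(t^2,\eta_0^2)\le16\sum_i\eta_i^2\mathbf 1_{\{|t|>2\eta_i\}}+4\eta_I^2$ and $N\eta_I^2\le1/L\le\gamma$.
\end{proof}

\section{Proof of Proposition~\ref{prop:level}}

Fix $C_1\ge60/\gamma$ large enough for Appendix~\ref{app:desc}. Let $b_0$ be a large absolute integer such that $C_12^b\le e^{2^b}$ for all $b\ge b_0$. For integers $b\ge b_0$ put
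\[
L_b=C_12^b,\qquad N_b=Ne^{-2^b},\qquad s_b=\lfloor N_b\rfloor,\qquad\delta_b=1/(2L_b).
\]
For a function $y$, let $\hat y_1^*\ge\dots\ge\hat y_N^*$ be the moduli of its coefficients. The two errors to be compared are
\[
t_b=\Big(\sum_{j>s_b}(\hat y_j^*)^2\Big)^{1/2},\qquad e_b=\min\{\|y-g\|_{L_2}:|\operatorname{supp}g|\le\delta_bN\}.
\]
At index $b$ we use Appendix~\ref{app:desc} with $\ell=2^b$, so that $L=L_b$ and $\eta_0^{-2}=\max(L_b,N_b)$.

\medskip\noindent\textbf{Step 1: the good event.}
For $r\ge1$, consider the functions of $L_2$ norm at most $2^{r-2}$ with at most $s_{b+r}$ nonzero coefficients. By the volume bound, this set contains a $2^{-r-3}$-net of size at most
\[
\binom N{s_{b+r}}(1+4^{r+1})^{s_{b+r}}\le\exp(C2^{b+r}N_{b+r}).
\]
For large $r$ the net is $\{0\}$. Let $\mathcal Z_b$ consist of all sums of one element from each net. The ratio
\[
N_b^{-1}\sum_{r\ge1}2^{b+r}N_{b+r}=\sum_{r\ge1}2^{b+r}e^{-2^b(2^r-1)}
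\]
does not depend on $N$ and tends to $0$ as $b\to\infty$. So, for large $b_0$, we have $|\mathcal Z_b|\le2^{\gamma N_b}$, and each $z\in\mathcal Z_b$ has at most $N_b$ nonzero coefficients.

For each $z\in\mathcal Z_b$, fix one function $g_0$ with $|\operatorname{supp}g_0|\le\delta_bN$ and $\|g_0-z\|_{L_2}\le1/2$, if there is one. Let $\cG_b$ be the family of these functions. It does not depend on the signs. Each member has at most $N_b+\eta_i^{-2}/4\le2\eta_i^{-2}$ coefficients of modulus above $\eta_i$. Thus Lemma~\ref{lem:balance} applies to $\cG_b$.

We have $\max(L_b,N_b)\ge\frac13C_1\log N$. This is clear if $2^b\ge\frac13\log N$, and otherwise $N_b\ge N^{1/3}e^{2^b}\ge C_1N^{1/3}$. The conclusion of Lemma~\ref{lem:balance} therefore holds for all $b\ge b_0$, except with probability
\[
\sum_{b\ge b_0}\exp\big(-\tfrac16\gamma C_1\log N-\tfrac12\gamma L_b\big)\le N^{-10}.
\]
Assume from now on that it holds, and fix a nonzero $y\in E_+\cup E_-$.

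\medskip\noindent\textbf{Step 2: regular indices.}
Call $b$ \emph{regular} if $t_b>0$ and $t_{b+r}\le2^rt_b$ for all $r\ge0$. We claim that
\begin{equation}\label{eq:regular}
t_b\le13e_b\qquad\text{for every regular }b.
\end{equation}
Scale $y$ so that $t_b=1/8$. If the claim fails, there is $g$ with $|\operatorname{supp}g|\le\delta_bN$ and $\|y-g\|_{L_2}\le1/100$.

For $r\ge1$, the coefficients of $y$ with ranks in $(s_{b+r+1},s_{b+r}]$ form a function of norm at most $t_{b+r+1}\le2^{r-2}$. Approximating these functions in the nets gives $z\in\mathcal Z_b$ with $\|y-z\|_{L_2}\le t_{b+1}+1/8\le3/8$. Hence $\|g-z\|_{L_2}\le1/2$, and so a function $g_0\in\cG_b$ was chosen for this $z$. The difference $f=g-g_0$ has $L_2$ norm at most $1$ and is supported on at most $N/L_b$ points. By Cauchy--Schwarz it is admissible.

Let $\mathcal M(g)=(\sum_j\min(\hat g(j)^2,\eta_0^2))^{1/2}$. Since $\hat y$ vanishes on one of $\Lambda_\pm$, Lemma~\ref{lem:balance} gives
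\[
\mathcal M(g)^2\le86\cdot10^{-4}+708\cdot10^{-6}<10^{-2}.
\]
We obtain a contradiction by showing that $\mathcal M(g)\ge1/8-1/100$.

\emph{Case $N_b\ge L_b$.} For $j>s_b$ we have $j-s_{b+1}\ge N_b/2$, so $(\hat y_j^*)^2\le2t_{b+1}^2/N_b\le\eta_0^2$. Thus $\mathcal M(y)\ge t_b=1/8$. The functional $\mathcal M$ is $1$-Lipschitz in $L_2$, which gives the bound.

\emph{Case $N_b<L_b$.} Now $N_{b+1}=N_be^{-2^b}<1$, so $\|y\|_{L_2}=t_{b+1}\in[1/8,1/4]$. Hence $|\hat g(j)|\le\sqrt{2\delta_b}\,\|g\|_{L_2}\le L_b^{-1/2}=\eta_0$ for all $j$. So $\mathcal M(g)=\|g\|_{L_2}\ge1/8-1/100$.

This proves \eqref{eq:regular}.

\medskip\noindent\textbf{Step 3: summation.}
Given $b$, choose $b'\ge b$ that maximizes $2^{-b'}t_{b'}$. It exists because $t_{b'}=\|y\|_{L_2}>0$ for large $b'$, and it is regular. By \eqref{eq:regular}, $t_b\le13\cdot2^{b-b'}e_{b'}$. It follows that
\[
\sum_{b\ge b_0}2^{-b/2}t_b\le13\sum_{b'\ge b_0}2^{-b'}e_{b'}\sum_{b\le b'}2^{b/2}\le52\sum_{b\ge b_0}2^{-b/2}e_b .
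\]
Let $\pi(t)$ be the fraction of points at which $|y|>t$. Write $|y|=\int_0^\infty\mathbf 1_{\{|y|>t\}}\,dt$ and delete the $\lfloor\delta_bN\rfloor$ largest entries. Minkowski's inequality gives
\[
e_b\le\int_0^\infty\sqrt{\pi(t)}\,\mathbf 1_{\{\pi(t)>\delta_b\}}\,dt .
\]
Since $\sum_{b:\,\delta_b<p}\sqrt{\delta_b}\le4\sqrt p$, we get $\sum_b\sqrt{\delta_b}\,e_b\le4\|y\|_{L_1}$. Therefore
\begin{equation}\label{eq:key}
\sum_{b\ge b_0}2^{-b/2}t_b\le C\|y\|_{L_1}.
\end{equation}

\medskip\noindent\textbf{Step 4: duality.}
Let $x$ have profile $(a_j)$. By the rearrangement inequality, $x\cdot y\le\sqrt N\sum_ja_j\hat y_j^*$. For $j\le m$ use $\hat y_j^*\le\sqrt2\|y\|_{L_1}$. Split the ranks $j>m$ into the intervals $(s_{b_0},N]$ and $(s_{b+1},s_b]$, and apply Cauchy--Schwarz on each. By \eqref{eq:S}, $\sum_{m<j\le s_b}a_j^2\le2^{-b}S(x)^2$. With \eqref{eq:key}, this gives
\[
\sum_ja_j\hat y_j^*\le S(x)\Big(\sqrt2\|y\|_{L_1}+t_{b_0}+\sum_{b\ge b_0}2^{-b/2}t_{b+1}\Big)\le C_0S(x)\|y\|_{L_1}.
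\]
Since $\|y\|_{L_1}=\|y\|_1/N$, the proposition follows from \eqref{eq:dual}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Work on the event of Proposition~\ref{prop:level}. By \eqref{eq:SH} and $2+\log N\le4\log N$, every $y$ satisfies $\nu(y)\le6C_0\sqrt{(\log N)/N}\,\|y\|_2$. Pairing $y$ with an optimal decomposition of itself gives
\[
\|y\|_2^2\le\nu(y)(\|y\|_1+\|Py\|_1).
\]
So \eqref{eq:U} holds with $\alpha=1/(144C_0^2\log N)$. The chosen $\lambda$ is at least $2\nu(x)$, and Proposition~\ref{prop:alg}(b) yields \eqref{eq:rate}. The iterates are bounded by $\lambda$, so \eqref{eq:SH} yields \eqref{eq:level}. The statement about the greedy algorithm is Proposition~\ref{prop:alg}(a) with the same $\alpha$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $1\le r\le r_0=\lfloor\frac18\log N\rfloor$. For large $N$, the set $\{1,\dots,N-1\}$ contains at least $N/(3r)$ disjoint intervals of $2r-1$ integers. Each lies in $\Lambda_+$ with probability $2^{1-2r}$, independently of the others. The expected number that do is at least $2Ne^{-3r}$. By Chernoff's bound, their number $q$ is at least $Ne^{-3r}$ for all $r\le r_0$, except with probability $r_0e^{-\sqrt N/4}\le N^{-10}$. Assume this event.

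Fix $r$, and let $j_1,\dots,j_q$ be the centers of these intervals. Let $(a_j)$ be the profile of $x\neq0$, extended by zeros, and put $A_k=\sum_{(k-1)r<j\le kr}a_j$ for $k\le q$. For signs $\sigma_k$ define
\[
y(n)=\sum_{k\le q}\sigma_kA_k\sum_{|i|<r}\Big(1-\frac{|i|}r\Big)\varphi_{j_k+i}(n)=K_r(\omega_n)\sum_{k\le q}\sigma_kA_k\varphi_{j_k}(n).
\]
Here $K_r(\omega)=\sum_{|i|<r}(1-|i|/r)\cos(i\omega)$ is the Fej\'er kernel. It is nonnegative, and its average over the points $\omega_n$ is $1$. Averaging over random $\sigma_k$ shows that some choice has $\|y\|_{L_1}\le\sqrt2\|A\|_2$. By construction $Py=y$.

At least $r$ coefficients of $y$ in the $k$th interval have modulus at least $A_k/2$. Define $Fx'$ by placing the numbers $a_j$, $(k-1)r<j\le kr$, at $r$ of these positions with the sign $\sigma_k$. Place the remaining $a_j$ at the unused positions, with the signs of $\hat y$. Then $x'$ has the profile of $x$, and $x'\cdot y\ge\frac12\sqrt N\|A\|_2^2$. If $x'=u+Pv$, then $x'\cdot y=(u+v)\cdot y$. Hence $x'\cdot y\le2\nu(x')N\|y\|_{L_1}$, and
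\begin{equation}\label{eq:low}
\sqrt N\,\nu(x')\ge\|A\|_2/(4\sqrt2).
\end{equation}

It remains to compare $\|A\|_2$ with the two terms of \eqref{eq:S}. For the first term take $r=r_0$. Then $\|A\|_2\ge A_1\ge(r_0/m)\sum_{j\le m}a_j$, and $r_0/m\ge c$.

For the second term fix $s\ge m$. If $\log(N/s)<8$, the term is at most $3\|x\|_2\le6\sqrt N\,\nu(x)$. Otherwise take $r=\lfloor\frac18\log(N/s)\rfloor$. Then $c\log(eN/s)\le r\le r_0\le m$ and $q\ge s$. By monotonicity of the profile, $A_k^2\ge r\sum_{kr<j\le(k+1)r}a_j^2$. Therefore
\[
\|A\|_2^2\ge c\log\frac{eN}s\sum_{m<j\le s}a_j^2 .
\]
One of the two terms of \eqref{eq:S} is at least $S(x)/2$, so \eqref{eq:low} completes the proof. \qed

\end{document}
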